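# STATE-SPACE MODELS WITH ARBITRARY INJECTIVE SENSOR DISTORTION: WHEN GAUSSIAN NOISE GIVES IDENTIFIABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In state-space models (SSMs) with post-nonlinear emission, noise is added to a latent signal before an unknown distortion acts. We give two conditions under which an arbitrary injective measurable distortion, which may mix all coordinates, is identified up to an affine map. Neither requires independent latent components or Markov dynamics.

The first condition asks for a bounded signal that satisfies a quantitative form of completeness with exponent above 1/2. The measurement noise is Gaussian or, for full-dimensional signals, Gaussian plus an unknown bounded term. Competing models may have any signal law, and against this class the exponent is sharp. For suitable analytic models on a torus, Laplace, Student and non-Gaussian stable process noise give identifiability, while a Gaussian random walk can fail.

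The second condition asks for Gaussian measurement noise, ordinary completeness, and a signal on a geometrically rigid algebraic set. Generic leaky ReLU decoders that are wide enough and raise the dimension produce such sets. Competing signals must lie on algebraic sets of no larger dimension. Under analogous conditions, we also identify each latent variable of a heteroscedastic Gaussian SSM driven by fewer hidden continuous change factors than there are latent variables.

## 1 INTRODUCTION

The latent states of a forecasting model can be interpreted only if the data determine them. The paper *Non-Parametric State-Space Models: Identifiability, Estimation and Forecasting*, cited below as [NPSSM], studies this question for

$$\underbrace{z_{it}=f_i(\mathrm{Pa}(z_{it}),\epsilon_{it})}_{\text{Transition}},\qquad \underbrace{x_t=g_1(g_2(z_t)+\eta_t)}_{\text{Emission}}, \tag{1}$$

where $g_2$ mixes the latent variables, $\eta_t$ is measurement noise, and $g_1$ is an invertible sensor distortion. Its strategy is to remove the noise by deconvolution and then apply the noiseless theorem of Yao et al. (2022).

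However, deconvolution needs coordinates in which the noise is additive, and $g_1$ hides these coordinates. The proof in [NPSSM] uses the same noise density in both models and does not show that $\hat g_1^{-1}\circ g_1$ preserves additivity. That paper also leaves open the identifiability of its non-stationary extension, N-NPSSM, in which hidden continuous factors modulate the transition.

In this work we reduce both problems to one question. Suppose a bijection $h$ turns a signal plus Gaussian noise into another signal plus Gaussian noise. Must $h$ be affine? One marginal distribution cannot force this, since any two positive densities are related by a bijection. We show that temporal dependence can. Gaussian noise forces every predictive density to have a rapidly decaying Fourier transform. For algebraic signals, it also forces these densities to solve a common system of differential equations. When the predictive densities vary enough, only affine maps preserve these properties.

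Our contributions are the following.

- We identify $g_1$ up to an affine map for bounded signals whose excitation exponent exceeds 1/2, with no condition on the competing signal. The noise is Gaussian, or Gaussian plus bounded when excitation holds on a ball (Theorem 1).
- We show that this fails at exponent 1/2, even for a complete model with independent components (Proposition 3).
- We identify $g_1$, the Gaussian noise covariance and the signal law for complete signals on rigid algebraic sets, among signals of no larger algebraic dimension (Theorem 2).
- We identify the latent variables of a Gaussian N-NPSSM up to permutation, scaling and shift under arbitrary injective mixing. This needs mechanisms that are semialgebraic in the change factors, rigidity, completeness and varying variance ratios (Theorem 3).

## 2 PROBLEM FORMULATION

### 2.1 NPSSM: SENSOR DISTORTION AND IDENTIFIABILITY

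Write $s_t=g_2(z_t)$. A *model* consists of

$$x_t=g_1(y_t),\qquad y_t=s_t+\eta_t\in\mathbb R^d,\qquad \eta_t\sim\mathcal N(0,\Sigma)*\nu. \tag{2}$$

Here $g_1$ is a Borel injection into a Euclidean space, and the *signal* $(s_t)$ is any process. The $\eta_t$ are i.i.d. and independent of the signal, $\Sigma\succ0$, and $\nu$ is centered with compact support. The noise is Gaussian when $\nu=\delta_0$. All of these objects are unknown.

Two models are *equivalent* if they have the same $d$ and the same law of $(x_t)$. Since $y_t$ and $\hat y_t$ have positive densities, $h=\hat g_1^{-1}\circ g_1$ is then a Borel bijection between sets of full Lebesgue measure. It preserves null sets in both directions, and $(h(y_t))_t\overset{d}{=}(\hat y_t)_t$.

**Definition 1** (Identifiability). *Two equivalent models* share their distortion *if $h(y)=Ay+b$ almost everywhere, with $A$ invertible. They* agree fully *if also $(\hat s_t)_t\overset d=(As_t+b)_t$ and $\hat\eta_t\overset d=A\eta_t$.*

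Fix a time $t$ and a lag $L$, and let $r=(s_{t-1},\dots,s_{t-L})$. We call $s_t$ *complete given $r$* if $\mathbb E[\Phi(s_t)\mid r]=0$ implies $\Phi(s_t)=0$ almost surely, for bounded Borel $\Phi$. The next condition is a quantitative analogue for analytic test functions.

**Definition 2** (Excitation). *Let $\theta>0$. A bounded signal is $\theta$-exciting on a nonempty bounded set $K\subset\mathbb R^d$ if there are $R,C,c>0$ with the following property. For every $N\ge1$ and every entire function $U$ bounded by 1 on the complex ball of radius $R$,*

$$\max_{|\alpha|\le N}\big|\mathbb E[r^\alpha U(s_t)]\big|\le e^{-N}\quad\Longrightarrow\quad\sup_K|U|\le Ce^{-cN^\theta}.$$

This condition involves only the law of the true signal. Section 5 verifies it from conditions on the transition.

**Theorem 1.** *Suppose the true signal is bounded and $\theta$-exciting on $K$ with $\theta>1/2$. Assume one of the following:*

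*(a) The true noise is Gaussian, and $K$ lies in no affine hyperplane.*

*(b) $K$ contains a ball.*

*Then every equivalent model shares the true distortion. The models agree fully if the second signal is bounded and either both noises are Gaussian or the second signal is also exciting, for some exponent and set.*

Gaussian process noise can make excitation too weak. Our second result uses geometry instead, and allows unbounded signals.

The *algebraic support* $X$ of a random vector in $\mathbb R^d$ is the smallest algebraic subset of $\mathbb C^d$ that contains it almost surely. Let $I(X)$ be the ideal of polynomials vanishing on $X$. The *asymptotic cone* $X_\infty$ is the common zero set of the top-degree parts of these polynomials. For a finite union of affine subspaces, $X_\infty$ is the union of their direction spaces.

**Definition 3** (Rigidity). *For $d\ge2$, the set $X$ is* rigid *if, up to scalars, only finitely many invertible matrices map each top-dimensional irreducible component of $X_\infty$ onto itself.*

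A rigid set has $0<\dim X<d$ and lies in no affine hyperplane.

**Theorem 2.** *Consider two equivalent models with Gaussian noise. Assume:*

1. *$s_t$ is complete given $r$.*
2. *The algebraic support $X$ of $s_t$ is rigid.*
3. *The algebraic support of $\hat s_t$ has dimension at most $\dim X$.*

*Then the models agree fully.*

Condition 3 holds if $\hat g_2$ is semialgebraic with at most $\dim X$ inputs. This covers ReLU networks of any width and depth, and polynomials of any degree.

Full agreement supplies the reduction sought in [NPSSM], after which the argument of Yao et al. (2022) applies.

**Corollary 1.** *Suppose two lag-one models (1) agree fully. Let both have states in $\mathbb R^n$ or the torus $\mathbb T^n$, mutually independent process noises, and positive smooth marginal and transition densities. Let $g_2,\hat g_2$ be both smooth embeddings or both semialgebraic injections. Put $\ell_k=\log p(z_{kt}\mid z_{t-1})$. Assume that, for each $z_t$, the $2n$ functions of $z_{t-1}$*

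$$v_k=\nabla_{z_{t-1}}\partial_{z_{kt}}\ell_k,\qquad \mathring v_k=\nabla_{z_{t-1}}\partial^2_{z_{kt}}\ell_k$$

*are linearly independent. Then $H=\hat g_2^{-1}\circ(Ag_2+b)$ satisfies $(H(z_t))_t\overset d=(\hat z_t)_t$, and its Jacobian is a scaled permutation matrix almost everywhere.*

### 2.2 N-NPSSM: HIDDEN CONTINUOUS CHANGE FACTORS

Let $w_t=(z_{t-1},\dots,z_{t-L})$ and consider

$$z_t=f(w_t,\mathbf c_t)+\sigma(w_t)\odot\epsilon_t\in\mathbb R^n,\qquad x_t=g(z_t). \tag{3}$$

The hidden factors $\mathbf c_t\in\mathbb R^m$ follow any process, and $\epsilon_t\sim\mathcal N(0,I_n)$ is independent of $(\mathbf c_t,z_{<t})$. The maps $f$, $\sigma>0$ and $g$ are Borel, $g$ is injective, and each $f(w,\cdot)$ is semialgebraic.

Once $\mathbf c_t$ is integrated out, the components of $z_t$ are in general dependent given the past, so the usual argument is unavailable. Given $w_t$, however, (3) has the form (2) with signal $f(w_t,\mathbf c_t)$.

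**Theorem 3.** *Let $m<n$. Suppose there are a time $t$ and a set $\mathcal W$ with $P(w_t\in\mathcal W)>0$ such that:*

1. *For almost every $w\in\mathcal W$, conditionally on $w_t=w$, the vector $f(w,\mathbf c_t)$ is complete given $z_{<t}$ and has rigid algebraic support of dimension $m$.*
2. *For $i\ne j$, the ratio $\sigma_i/\sigma_j$ is not almost surely constant on $\mathcal W$.*

*Take any model (3) with the same $n$ and $L$, at most $m$ change factors, and the same observed law. Then $\hat g^{-1}\circ g$ is almost everywhere a composition of a permutation, a coordinatewise scaling and a shift.*

The conclusion extends to the noisy emission (1), with injective $g_2$ and $\hat g_2$, whenever Theorem 1 or 2 gives full agreement. Apply Theorem 3 with $g=Ag_2+b$ and $\hat g=\hat g_2$. All proofs are in the appendix.

## 3 ESTIMATION FRAMEWORK

**Distortion Model** The results support fitting an invertible network for $g_1^{-1}$, with the measurement noise placed inside the distortion. Suppose the fitted class contains the truth and meets the hypotheses of Theorem 1 or 2. Every population minimizer of the Kullback–Leibler divergence then reproduces the observed law, so it shares the true distortion.

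**Prediction Model** Equivalent models always give the same forecasts of noisy observations. If they agree fully and $g_1,\hat g_1$ are continuous, then $\hat g_1(Ay+b)=g_1(y)$ everywhere. They therefore also give the same conditional law of the noise-free reading $g_1(s_{t+j})$ given $x_{1:t}$, with no remaining indeterminacy. We make no finite-sample claim.

## 4 RELATED WORK

**Identifiability with Measurement Noise** Khemakhem et al. (2020) remove known additive noise. Gassiat et al. (2020; 2022) and Hälvä et al. (2021) remove unknown additive noise by using dependence between observations. They allow more general noise than we do, but have $g_1=\mathrm{id}$. The last step of our proof of Theorem 1 is their argument. Classical post-nonlinear models use coordinatewise distortions (Taleb & Jutten, 1999; Zhang & Hyvärinen, 2009).

Hu & Schennach (2008) and Hu & Shum (2012) treat general measurement kernels. They impose operator injectivity and a normalization on every candidate model. To identify the distortion, we impose neither on the competitor. Our excitation exponent is related to the measure of ill-posedness of Blundell et al. (2007).

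**Affine Identifiability** Kivva et al. (2022) and Wu (2026) combine piecewise affine decoders with Gaussian mixture priors. Buchholz et al. (2023) allow general mixing for Gaussian latents under interventions. In our setting the outer map is any Borel injection, and the predictive laws may be continuous mixtures. Reading affine coordinates from Gaussian likelihood ratios is standard (Khemakhem et al., 2020). Here no single Gaussian component is observed, and its image under $h$ is not known to be Gaussian.

**Hidden Non-Stationarity** Hälvä & Hyvärinen (2020), Song et al. (2023) and Balsells-Rodas et al. (2026) identify models with finitely many hidden regimes. The last is closest to Theorem 3. It allows invertible emissions and also uses varying diagonal covariances to refine affine identifiability. Its proof inverts a finite matrix of regime probabilities, whereas Theorem 3 treats a continuum of regimes.

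**Rigidity Methods** The growth argument in Appendix A1.2 uses classical ideas of Lelong (Lelong & Gruman, 1986). Constraining a map through a cone that its Jacobian preserves is the idea behind Liouville's conformal theorem and the work of Hwang & Mok (2001).

## 5 EXAMPLES

### 5.1 MODELS THAT SATISFY THE CONDITIONS

**Proposition 1.** *Let $Z$ be $\mathbb R^n$ or $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. Let $g_2:Z\to\mathbb R^d$ be an embedding that extends to a bounded holomorphic map on a strip $|\mathrm{Im}\,z|<\rho$, with image in no affine hyperplane. Suppose $w_t$ has a density that is locally bounded away from zero, and $\epsilon_t$ is independent of $w_t$.*

*(a) Let $Z=\mathbb T^n$ and $z_t=f(w_t)+\epsilon_t$, with $f$ analytic and onto. Suppose $|\mathbb Ee^{i\omega\cdot\epsilon_t}|\ge ce^{-C|\omega|^\gamma}$ on $\mathbb Z^n$, where $\gamma\ge1$. Then the signal is $(1/\gamma)$-exciting on $g_2(Z)$.*

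*(b) Let $Z=\mathbb R^n$. Suppose $z_t=f(w_t)+\sigma(w_t)\odot\epsilon_t$ whenever $w_t$ lies in some nonempty open set, with independent Laplace $\epsilon_{it}$ and analytic $f$ and $\sigma>0$ there. Suppose that there either $(f,\sigma)$ has rank $2n$, or $\sigma$ is constant and $f$ has rank $n$. Then the signal is 1-exciting on the image under $g_2$ of a ball.*

By analyticity these sets lie in no hyperplane. In (b) the set contains a ball if $n=d$, and the transition is arbitrary outside one open set. Part (a) holds with $\gamma<2$ for wrapped Laplace, logistic, Student and non-Gaussian stable noise with independent coordinates.

**Proposition 2.** *Let $G(z)=\sum_{j=1}^Nb_j\varrho(a_j\cdot z+e_j)$ map $\mathbb R^n$ to $\mathbb R^d$, where $\varrho$ is a leaky ReLU, $1\le n<d$ and $N\ge n+d$. Let $z$ have a positive density. For Lebesgue almost all weights, the algebraic support of $G(z)$ is rigid of dimension $n$.*

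For such an injective $g_2$, Theorem 2 covers $z_t=f(z_{t-1})+\epsilon_t$ with Gaussian $\epsilon_t$, provided $z_{t-1}$ has full support and $f$ is continuous with a range that has interior. Completeness holds because the Gaussian smoothing of a bounded function is analytic and determines that function. Appendix A2.3 gives a family that satisfies Theorem 3.

### 5.2 VIOLATION OF THE CONDITIONS

**Proposition 3.** *Let $z_t$ be the random walk on $\mathbb T^2$ with uniform start and $\mathcal N(0,I_2)$ increments. Let $s_t=(e^{iz_{1t}},e^{iz_{2t}})\in\mathbb C^2\cong\mathbb R^4$, $\eta_t\sim\mathcal N(0,I_4)$ and $g_1=\mathrm{id}$. The signal is bounded, complete and $\frac12$-exciting. Yet there is an equivalent model with Gaussian noise and*

$$h(y_1,y_2)=\big(e^{i\,\mathrm{Re}(y_2)/2}\,y_1,\ y_2\big).$$

*Moreover, Theorem 2 is false without rigidity.*

Thus $\theta>1/2$ in Theorem 1 cannot be weakened to $\theta\ge1/2$. The competing signal here is unbounded, so this sharpness concerns the full class (2).

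## 6 CONCLUSION AND FUTURE WORK

Under excitation, or under completeness and algebraic rigidity, Gaussian measurement noise determines the coordinates in which it was added. The same mechanism identifies latent variables driven by hidden continuous change factors. Our results do not cover noise without a Gaussian component, or hidden factors that modulate the process variance. We also leave open whether completeness alone suffices when both signals are bounded and affinely span the space.

## REFERENCES

- [NPSSM] Non-parametric state-space models: Identifiability, estimation and forecasting. Manuscript.
- Balsells-Rodas, Xiang, Sumba, Li. End-to-end identifiable recurrent switching dynamical systems. arXiv:2605.06315, 2026.
- Blundell, Chen, Kristensen. Semi-nonparametric IV estimation of shape-invariant Engel curves. *Econometrica*, 2007.
- Bochnak, Coste, Roy. *Real Algebraic Geometry*. 1998.
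- Buchholz et al. Learning linear causal representations from interventions under general nonlinear mixing. *NeurIPS*, 2023.
- Chirka. *Complex Analytic Sets*. 1989.
- Cox, Little, O'Shea. *Ideals, Varieties, and Algorithms*. 2015.
- Gassiat, Le Corff, Lehéricy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *JMLR*, 2020.
- Gassiat, Le Corff, Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, 2022.
- Hälvä, Hyvärinen. Hidden Markov nonlinear ICA. *UAI*, 2020.
- Hälvä et al. Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*, 2021.
- Hu, Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 2008.
- Hu, Shum. Nonparametric identification of dynamic models with unobserved state variables. *J. Econometrics*, 2012.
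- Hwang, Mok. Cartan–Fubini type extension of holomorphic maps for Fano manifolds of Picard number 1. *J. Math. Pures Appl.*, 2001.
- Khemakhem, Kingma, Monti, Hyvärinen. Variational autoencoders and nonlinear ICA. *AISTATS*, 2020.
- Kivva, Rajendran, Ravikumar, Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.
- Klimek. *Pluripotential Theory*. 1991.
- Lelong, Gruman. *Entire Functions of Several Complex Variables*. 1986.
- Song et al. Temporally disentangled representation learning under unknown nonstationarity. *NeurIPS*, 2023.
- Taleb, Jutten. Source separation in post-nonlinear mixtures. *IEEE Trans. Signal Process.*, 1999.
- Wu. Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182, 2026.
- Yao, Chen, Zhang. Temporally disentangled representation learning. *NeurIPS*, 2022.
- Zhang, Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.

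# APPENDIX

## A1 IDENTIFIABILITY THEORY

### A1.1 NOTATIONS AND STANDARD FACTS

We write $k=h^{-1}$, and $\phi$ for the standard Gaussian density. The dot product is bilinear on $\mathbb C^d$. Constants $C,c>0$ may change between lines. We use the following facts (Klimek, 1991; Lelong & Gruman, 1986; Chirka, 1989; Cox et al., 2015; Bochnak et al., 1998).

- **(F1)** Let $U$ be holomorphic and bounded by 1 on a connected open set, with $|U|\le\varepsilon$ on a real ball inside it. Then $|U|\le C\varepsilon^\lambda$ on any compact subset. The constants $C,\lambda>0$ depend only on the sets.
- **(F2)** A zero-free entire function that is a quotient of entire functions of finite order is the exponential of a polynomial.
- **(F3)** For entire $\Psi\not\equiv0$, the supremum of $\log|\Psi(y,a)|$ over $|y|\le e^u$, $|a|\le e^v$ is convex in $(u,v)$.
- **(F4)** A proper holomorphic image of an analytic set is analytic. A continuous map on an open subset of $\mathbb C^d$ whose graph is analytic is holomorphic.
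- **(F5)** For algebraic sets, $\dim X_\infty=\dim X$. A semialgebraic image of $\mathbb R^n$ has Zariski closure of dimension at most $n$.

We first obtain a local analytic version of the measurable map $k$.

**Lemma 1.** *Let $(F_\iota)$ be real-analytic on $\mathbb R^d$, and $(\hat F_\iota)$ real-analytic on one open set of full measure, with $\hat F_\iota=F_\iota\circ k$ a.e. for each $\iota$. Suppose $d$ of the $F_\iota$ have independent gradients at some point. Then there are a ball $O$ and an analytic diffeomorphism $\kappa:O\to\kappa(O)$ with $\hat F_\iota=F_\iota\circ\kappa$ on $O$ for all $\iota$.*

*Proof.* The $d$ functions form a map $F$ that is a diffeomorphism on some ball $B$. The set $E=k^{-1}(B)$ has positive measure. Up to a null set it lies in the open set $\hat F^{-1}(F(B))$. There $\kappa=(F|_B)^{-1}\circ\hat F$ is analytic, and $\kappa=k$ a.e. on $E$.

Choose a ball $O$ in this open set that meets $E$ in positive measure. Each identity holds a.e. on $O\cap E$, hence on $O$ by analyticity. The image $\kappa(O)$ is not null, so Sard's theorem gives a regular point. Shrink $O$ around it. ∎

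### A1.2 PROOF OF THEOREM 1

Let $p$ be the true noise density, and define

$$U_\xi(a)=\int e^{i\xi\cdot h(y)}p(y-a)\,dy,\qquad \xi\in\mathbb R^d.$$

For real $a$, this is the characteristic function of $h(a+\eta_t)$. The Gaussian component makes $U_\xi$ entire, with $|U_\xi(a)|\le e^{C|\mathrm{Im}\,a|^2}$ uniformly in $\xi$.

**Step 1: Fourier decay at individual signal values.** Let $y^-$ and $\eta^-$ collect the previous $L$ values. For complex $\tau$, independence in the true model gives

$$\mathbb E[e^{\tau\cdot y^-}e^{i\xi\cdot h(y_t)}]=\mathbb E[e^{\tau\cdot\eta^-}]\ \mathbb E[e^{\tau\cdot r}U_\xi(s_t)].$$

Now compute the left side in the second model. There $y^-$ is a function of $\hat y^-$, and $\hat\eta_t$ is independent of $(\hat y^-,\hat s_t)$. So its modulus is at most $\mathbb E|e^{\tau\cdot y^-}|\,e^{-c|\xi|^2}$.

On a small polydisc, $|\mathbb Ee^{\tau\cdot\eta^-}|\ge1/2$. Cauchy's estimates give

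$$\max_{|\alpha|\le N}|\mathbb E[r^\alpha U_\xi(s_t)]|\le(CN)^Ne^{-c|\xi|^2}.$$

Choose $\varepsilon>0$ and $\beta$ with $1<\beta<(2-\varepsilon)\theta$, and put $N=\lfloor|\xi|^{2-\varepsilon}\rfloor$. The right side is at most $e^{-N}$ for large $\xi$. Applying excitation to a fixed multiple of $U_\xi$ yields

$$\sup_K|U_\xi|\le Ce^{-|\xi|^\beta}. \tag{4}$$

After a linear change of the true coordinates, we may assume $\Sigma=I$.

**Step 2a: in case (a), $k$ is a polynomial.** Take affinely independent $a_0,\dots,a_d\in K$. By (4) and Fourier inversion, $h(a_j+\eta_t)$ has a density $q_j$ that extends to an entire function of finite order. Bijections preserve likelihood ratios, so almost everywhere

$$(a_j-a_0)\cdot k=\log(q_j/q_0)+\tfrac12(|a_j|^2-|a_0|^2),\qquad j=1,\dots,d. \tag{5}$$

On a real ball $O$ where all $q_j>0$, these equations define an analytic map $\kappa$ equal to $k$ a.e. As in Lemma 1, shrink $O$ so that $\kappa$ is a diffeomorphism. Change of variables gives

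$$q_0=\pm\phi(\kappa-a_0)\det D\kappa\quad\text{on }O. \tag{6}$$

By (5), $\kappa$ continues analytically along every path in $\mathbb C^d$ that avoids $\mathcal Z=\{\prod_jq_j=0\}$. A loop replaces $\kappa$ by $\kappa+iv$ with $v\in\mathbb R^d$. It leaves $D\kappa$ and $q_0$ unchanged, and it preserves (6). On $O$ we have

$$|\phi(\kappa+iv-a_0)|=e^{|v|^2/2}\phi(\kappa-a_0),$$

so $v=0$.

Thus each $\log(q_j/q_0)$ is single-valued off $\mathcal Z$. Small loops around $\mathcal Z$ show that $q_j/q_0$ has order zero along each of its components. So this quotient is entire and zero-free. By (F2) and (5), $k$ equals a polynomial a.e.

**Step 2b: in case (b), $k$ is a polynomial.** By (4) and (F1), $|U_\xi(a)|\le C_Re^{-c_R|\xi|^\beta}$ on each complex ball $|a|\le R$. Hence

$$q(\hat y,a)=(2\pi)^{-d}\int U_\xi(a)e^{-i\xi\cdot\hat y}\,d\xi$$

is entire on $\mathbb C^{2d}$. For $|a|\le1$ it satisfies $\log|q|\le C(1+|\hat y|)^\rho$, where $\rho=\beta/(\beta-1)$. For real $a$, it is the density of $h(a+\eta_t)$. Therefore, for a.e. real $\hat y$,

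$$q(\hat y,a)\,p(k(\hat y))=q(\hat y,0)\,p(k(\hat y)-a). \tag{7}$$

This holds first for all rational $a$, and then for all complex $a$.

*Local growth.* The gradients of the functions $y\mapsto p(y-a)/p(y)$ span $\mathbb R^d$ at any point. Otherwise $\partial_vp=\lambda p$ for some $v\neq0$, which no positive integrable function satisfies. Lemma 1 now gives (7) with an analytic $\kappa$ in place of $k$. This identity extends to a complex ball $|\hat y-\hat y_0|\le\delta$ on which $q(\hat y,0)$ and $p(\kappa(\hat y))$ do not vanish.

Write $p=\phi B$, where $B(y)=\int e^{y\cdot v-|v|^2/2}\nu(dv)$. Then $B(0)>0$, $\log|B(y)|\le R_0|y|$ for some $R_0$, and

$$e^{a\cdot a/2}p(y-a)=\phi(y)e^{y\cdot a}B(y-a). \tag{8}$$

So $\Psi(\hat y,a)=e^{a\cdot a/2}q(\hat y,a)$ satisfies $\log|\Psi|\le C(1+|a|)$ when $|\hat y-\hat y_0|\le\delta$.

*Global growth.* Let $\Theta(u,v)$ be the supremum of $\log|\Psi|$ over $|\hat y-\hat y_0|\le\delta e^u$, $|a|\le e^v$. For $u,v\ge0$ we have shown that $\Theta(0,v)\le Ce^v$ and $\Theta(u,0)\le Ce^{\rho u}$. The point $(u,v)$ lies on the segment from $(0,v+\rho u)$ to $(u+v/\rho,0)$. By (F3), $\Theta(u,v)\le Ce^{v+\rho u}$. Thus everywhere

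$$\log|\Psi(\hat y,a)|\le T(\hat y)(1+|a|),\qquad T(\hat y)=C(1+|\hat y|)^\rho. \tag{9}$$

*A bound on translates.* Suppose $q(\hat y,\cdot)$ is a nonzero multiple of $p(y-\cdot)$, where $\hat y,y\in\mathbb C^d$ and $y\ne0$. Put $a=y+\zeta\bar y/|y|$ and $\psi(\zeta)=B(-\zeta\bar y/|y|)$. By (8) and (9),

$$\log|\psi(\zeta)|\le T(\hat y)|\zeta|-|y|\,\mathrm{Re}\,\zeta+O(1).$$

Average $\log|\psi|$ over a large circle. Use this bound on the arc $|\arg\zeta|\le\pi/3$, and the bound $R_0|\zeta|$ elsewhere. The average is at least $\log B(0)$. Dividing by the radius and letting it grow gives $0\le\frac23R_0+\frac13(T(\hat y)-|y|/2)$. Hence

$$|y|\le2T(\hat y)+4R_0. \tag{10}$$

At most one $y$ corresponds to a given $\hat y$. Indeed, if $y$ and $y'$ both do, then so does $y+j(y'-y)$ for every integer $j$, and (10) forces $y=y'$.

*Continuation.* The set $\Omega=\{\hat y:q(\hat y,\cdot)\not\equiv0\}$ is the complement of a proper analytic subset of $\mathbb C^d$, so it is connected. Let $\Gamma\subset\Omega\times\mathbb C^d$ be the analytic set defined by

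$$q(\hat y,a)p(y-a')=q(\hat y,a')p(y-a)\quad\text{for all }a,a'.$$

Its projection to $\Omega$ is injective, and is proper by (10). The image is analytic by (F4) and contains a complex ball, so it equals $\Omega$.

Thus $\Gamma$ is the graph of a continuous map, which is holomorphic by (F4). By (10), Riemann's extension theorem and Liouville's theorem, this map is a polynomial. By (7), it equals $k$ a.e.

**Step 3: $k$ is affine.** Let $\pi,\hat\pi$ be the densities of $y_t,\hat y_t$. The polynomial $k$ is injective off a null set, so $\hat\pi=(\pi\circ k)|\det Dk|$. Boundedness of the true signal gives $\pi(y)\le Ce^{-|y|^2/4}$. Every Gaussian convolution satisfies $\hat\pi(\hat y)\ge ce^{-C|\hat y|^2}$. Therefore $|k(\hat y)|^2\le C(1+|\hat y|^2)$, and $k$ is affine. It is invertible because its image is not null.

**Step 4: full agreement.** Change coordinates so that $h=\mathrm{id}$, and let both signals be bounded. For real $\tau$,

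$$\log\mathbb Ee^{\tau\cdot y_t}=\tfrac12\tau^\top\Sigma\tau+O(|\tau|).$$

The same holds with $\hat\Sigma$, so $\Sigma=\hat\Sigma$. If both noises are Gaussian, their laws agree.

Otherwise, let $\Lambda$ be the moment generating function of $\nu$, and put $M(\tau',\tau)=\mathbb Ee^{\tau'\cdot r+\tau\cdot s_t}$. Then

$$M(\tau',\tau)\Lambda^{\otimes L}(\tau')\Lambda(\tau)=\hat M(\tau',\tau)\hat\Lambda^{\otimes L}(\tau')\hat\Lambda(\tau).$$

For each complex $\tau_0$ we have $M(\cdot,\tau_0)\not\equiv0$, since otherwise excitation would force $e^{\tau_0\cdot a}=0$ on $K$. Choosing $\tau'$ with $M(\tau',\tau_0)\Lambda^{\otimes L}(\tau')\ne0$ shows that $\Lambda/\hat\Lambda$ is holomorphic near $\tau_0$. By symmetry, its reciprocal is entire too.

By (F2), $\log(\Lambda/\hat\Lambda)$ is a polynomial. It grows at most linearly on $\mathbb R^d$, and centering makes its value and gradient vanish at 0. So $\nu=\hat\nu$.

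In both cases the common characteristic function of the noise is nonzero on a dense set. Dividing by it identifies every finite-dimensional law of the signal. ∎

### A1.3 PROOFS OF THEOREMS 2 AND 3

Both follow from one lemma.

**Lemma 2.** *Let $\eta\sim\mathcal N(0,\Sigma)$ be independent of the random vectors $(u,s)$, and let $\hat\eta\sim\mathcal N(0,\hat\Sigma)$ be independent of $(\hat u,\hat s)$, with $\Sigma,\hat\Sigma\succ0$. Let $h$ be a Borel bijection between subsets of $\mathbb R^d$ of full measure, with*

$$(u,h(s+\eta))\overset d=(\hat u,\hat s+\hat\eta).$$

*Suppose $s$ is complete given $u$ and has rigid algebraic support $X$. Suppose the algebraic support $\hat X$ of $\hat s$ has $\dim\hat X\le\dim X$. Then $h(y)=Ay+b$ a.e., and $\hat\Sigma=A\Sigma A^\top$.*

*Proof.* Let $\mathcal G$ be the set of invertible matrices $M$ with $MX_\infty\subset\hat X_\infty$. By (F5), each such $M$ sends the top-dimensional components of $X_\infty$ onto components of $\hat X_\infty$. There are finitely many possible assignments. Two matrices with the same assignment differ by one that preserves each of these components. By rigidity, $\mathcal G$ is finite up to scalars.

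**Step 1: a local chart.** Change coordinates separately so that $\Sigma=\hat\Sigma=I$. For bounded real Borel $\psi$, put

$$p_\psi(y)=\mathbb E[\psi(u)\phi(y-s)],\qquad F_\psi=p_\psi/p_1.$$

Since $F_\psi(y)=\mathbb E[\psi(u)\mid s+\eta=y]$, we have $\hat F_\psi=F_\psi\circ k$ a.e.

If $v\cdot\nabla F_\psi(y)=0$ for all $\psi$, completeness makes $v\cdot s$ constant. Since $X$ lies in no hyperplane, $v=0$. Similarly, suppose $F_\psi(y)=F_\psi(y')$ for all indicators $\psi$ of sets in a countable generating algebra. Completeness makes $\phi(y-s)/\phi(y'-s)$ constant, so $y=y'$.

Lemma 1 gives $\kappa$ on a ball $O$ with

$$\hat p_\psi=J\cdot(p_\psi\circ\kappa),\qquad J=\hat p_1/(p_1\circ\kappa)>0. \tag{11}$$

**Step 2: the differential equations.** The operators $\hat y_i+\partial_i$ commute, and they multiply $\phi(\hat y-\hat s)$ by $\hat s_i$. Hence $P(\hat y+\nabla)\hat p_\psi=0$ for every $P\in I(\hat X)$. By the chain rule,

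$$P(\hat y+\nabla)\big[J\phi(\kappa-s)\big]=J\phi(\kappa-s)\,R_{\hat y}(s),$$

where $R_{\hat y}$ is a polynomial in $s$ with top-degree part $P^{\rm top}(D\kappa(\hat y)^\top s)$.

Differentiating (11) gives $\mathbb E[\psi(u)\phi(\kappa-s)R_{\hat y}(s)]=0$ for all $\psi$. The function of $s$ here is bounded, so completeness gives $R_{\hat y}\in I(X)$. Its top-degree part therefore vanishes on $X_\infty$. As $P$ was arbitrary, $D\kappa(\hat y)^\top\in\mathcal G$.

By connectedness, $D\kappa=\lambda(\hat y)M$ for one fixed invertible $M$. Then $\kappa'=M^{-1}\kappa$ has Jacobian $\lambda I$, so $\partial_j\lambda=\partial_i\partial_j\kappa'_i=0$ for $i\ne j$. Since $d\ge2$, $\kappa$ is affine. The identities $\hat F_\psi=F_\psi\circ\kappa$ now extend analytically to $\mathbb R^d$. Countably many $F_\psi$ separate points, so $k=\kappa$ a.e.

**Step 3: the covariance.** Change the second model's coordinates so that $h=\mathrm{id}$, keeping $\Sigma=I$. Put $\Delta=I-\hat\Sigma$ and $E=\operatorname{range}\Delta$. For $P\in I(\hat X)$ we now have $P(y+\hat\Sigma\nabla)p_\psi=0$. Also,

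$$P(y+\hat\Sigma\nabla)\phi(y-s)=\phi(y-s)\,\big[e^{\frac12\nabla^\top\hat\Sigma\Delta\nabla}P\big]\big(s+\Delta(y-s)\big).$$

To check this, take $F=\phi(\cdot-s)$ and compare coefficients of $\tau$ in

$$e^{\tau\cdot(y+\hat\Sigma\nabla)}F(y)=e^{\tau\cdot y+\tau^\top\hat\Sigma\tau/2}F(y+\hat\Sigma\tau).$$

By completeness, the bracketed polynomial vanishes on $s+E$ for each $s\in X$. The matrix $\hat\Sigma\Delta$ is symmetric with range $E$. So the exponential operator differentiates only along $E$, and is invertible on polynomials on $s+E$. Thus $P$ itself vanishes on $X+E$.

For $v\in E$ and any invertible $M=I+v\lambda^\top$, it follows that $P\circ M\in I(X)$. Hence $M\in\mathcal G$. If $v\ne0$, this gives infinitely many non-proportional elements of $\mathcal G$. So $E=0$. ∎

**Proof of Theorem 2.** Take $u=(x_{t-1},\dots,x_{t-L})$. If $\mathbb E[\Phi(s_t)\mid u]=0$, then $\mathbb E[\Phi(s_t)e^{i\xi\cdot y^-}]=0$ for all $\xi$. Dividing by the Gaussian characteristic function gives $\mathbb E[\Phi(s_t)\mid r]=0$. So $s_t$ is complete given $u$, and Lemma 2 identifies $h$ and the covariance. Dividing characteristic functions identifies the signal law. ∎

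**Proof of Theorem 3.** Both $z_t$ and $\hat z_t$ have positive densities, so $\hat g^{-1}\circ g$ is a bijection between sets of full measure. Condition on $(x_{t-1},\dots,x_{t-L})$, which fixes $w$ and $\hat w$. For almost every $w\in\mathcal W$, Lemma 2 applies with $u=x_{<t}$ and $s=f(w,\mathbf c_t)$. The dimension bound comes from (F5).

So $\hat g^{-1}\circ g(z)=Az+b$ a.e., and $A$ cannot depend on $w$. Moreover, $AS(w)A^\top$ is diagonal, where $S(w)=\operatorname{diag}\sigma(w)^2$.

Fix one such $w_0$. Then $AS(w)S(w_0)^{-1}A^{-1}$ is diagonal, so the columns of $A^{-1}$ are common eigenvectors of the matrices $S(w)S(w_0)^{-1}$. By condition 2, these eigenvectors lie on the coordinate axes. ∎

### A1.4 PROOF OF COROLLARY 1

Equality in law follows from full agreement and injectivity.

The map $H$ is a smooth diffeomorphism between open dense sets of full measure. For embeddings, the two images have the same closure and each is open in it. For semialgebraic maps, $H$ and $H^{-1}$ are smooth off sets of lower dimension.

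Write $G=H^{-1}$ and follow Yao et al. (2022). Differentiate

$$\log\hat p(\hat z\mid H(w))=\sum_k\ell_k(G_k(\hat z),w)+\log|\det DG(\hat z)|$$

in $\hat z_i$, $\hat z_j$ and $w$, with $i\ne j$. Conditional independence makes the left side vanish, so

$$\sum_k\big(\mathring v_k\,\partial_iG_k\,\partial_jG_k+v_k\,\partial_i\partial_jG_k\big)=0.$$

This holds for all $w$ by continuity. Linear independence gives $\partial_iG_k\,\partial_jG_k=0$, so the invertible matrix $DG$ is a scaled permutation. ∎

## A2 DETAILS OF THE EXAMPLES

### A2.1 PROOF OF PROPOSITION 1

Choose $R$ larger than the bound on $g_2$ in the strip, and let $U$ satisfy the hypothesis of Definition 2. Then $\chi=U\circ g_2$ is bounded by 1 on the strip. Put $V(w)=\mathbb E[\chi(z_t)\mid w_t=w]$. Then $|V|\le1$, and $|\mathbb E[r^\alpha V(w_t)]|\le e^{-N}$ for $|\alpha|\le N$.

**Claim.** *If $V$ extends holomorphically, with a fixed bound, to a fixed complex neighborhood of $w_0$, then $|V|\le Ce^{-cN}$ on a fixed real neighborhood of $w_0$.*

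The map $w\mapsto r(w)$ is an analytic embedding, so it has a holomorphic left inverse near $r_0=r(w_0)$. Hence, for some $\delta>0$, we have $V(w)=W(r(w))$ whenever $|r(w)-r_0|<2\delta$. Here $W$ is holomorphic and uniformly bounded on the complex ball of that radius.

Let $T$ be the Taylor polynomial of $W$ of degree $\ell\ge1$. Then $|W-T|\le C2^{-\ell}$ for $|r-r_0|\le\delta$, and $|T|\le C^\ell$ on any fixed bounded set. Let $R_1$ exceed the diameter of the range of $r$, and put

$$Q(r)=\big(1-|r-r_0|^2/R_1^2\big)^{j\ell}.$$

Fix the integer $j$ so that $Q|T|\le2^{-\ell}$ on the part of the range with $|r-r_0|\ge\delta$.

The polynomial $Q\bar T$ has degree at most $(2j+1)\ell$, and its absolute coefficients sum to at most $C^\ell$. For $\ell=\lfloor cN\rfloor$ with $c$ small, the moment bounds give $|\mathbb E[Q\bar TV]|\le2^{-\ell}$. Therefore

$$\mathbb E\big[Q|V|^2;\ |r-r_0|<\delta\big]\le C2^{-\ell}.$$

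On a smaller fixed ball, $Q\ge2^{-\ell/2}$ and the density of $w_t$ is bounded below. So $V$ is exponentially small in $L^2$ near $w_0$. It is also uniformly Lipschitz there, which proves the claim.

**(a)** Here $V=G\circ f$, where $G(v)=\mathbb E\chi(v+\epsilon_t)$ is holomorphic and bounded on the strip. The claim, compactness and surjectivity give $\sup_Z|G|\le Ce^{-cN}$. So the Fourier coefficients of $\chi$ satisfy

$$|\chi_\omega|\le\min\big(Ce^{-cN+C|\omega|^\gamma},\ e^{-c|\omega|}\big).$$

Use the first bound for $|\omega|\le c'N^{1/\gamma}$, with $c'$ small, and the second elsewhere. Summing gives $\sup_Z|\chi|\le Ce^{-cN^{1/\gamma}}$.

**(b)** Locally $V(w)=G(f(w),\sigma(w))$, where

$$G(v,\sigma)=\int\chi(v+u)\prod_i\frac{e^{-|u_i|/\sigma_i}}{2\sigma_i}\,du.$$

This is holomorphic and uniformly bounded for $v$ in the strip and $\sigma$ near $\sigma^0=\sigma(w_0)$. The claim and the rank condition give $|G(\cdot,\sigma^0)|\le Ce^{-cN}$ on a real ball. Finally,

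$$\chi=\prod_i\big(1-(\sigma_i^0)^2\partial_i^2\big)G(\cdot,\sigma^0).$$

By (F1) and Cauchy's estimates, $|\chi|\le Ce^{-cN}$ on that ball. ∎

### A2.2 PROOF OF PROPOSITION 2

On a cell with activation slopes $\lambda=(\lambda_j)$, the Jacobian is $J_\lambda=\sum_j\lambda_jb_ja_j^\top$. Generically every matrix $[J_\lambda,b_j]$ has rank $n+1$. So $X_\infty$ is the union of the $n$-dimensional spaces $V_\lambda=J_\lambda\mathbb C^n$ over the cells. Let $M$ preserve each of them.

Generically the first $n-1$ activation hyperplanes meet in a line with direction $v$. The remaining hyperplanes, at least $d+1$ in number, cross it at distinct points. Take $d+1$ consecutive intervals on this line. Around each interval, all activation patterns of the first $n-1$ units occur.

Flipping unit $j$ changes $J_\lambda$ by a nonzero multiple of $b_ja_j^\top$. The two corresponding spaces therefore intersect in $J_\lambda(a_j^\perp)$. Intersecting over $j<n$ shows that $J_\lambda v$ is an eigenvector of $M$.

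This gives eigenvectors $u_0,\dots,u_d$, one for each interval. Their successive differences are nonzero multiples of $d$ distinct vectors $b_j$, and $u_0$ involves a further $b_j$ with nonzero coefficient. So the linear map $(b_j)\mapsto(u_0,\dots,u_d)$ is onto. Generically, any $d$ of the $u_i$ are then independent, which forces $M$ to be scalar. ∎

### A2.3 A FAMILY SATISFYING THEOREM 3

Take $L=1$, $t=2$ and $f(z,\mathbf c)=F(z+B\mathbf c)$, where $B\in\mathbb R^{n\times m}$ has rank $m$ and $1\le m<n$. Let $F$ be a generic leaky ReLU network with one hidden layer of width at least $m+n$. Let $\sigma$ be continuous and invariant under translation by $\operatorname{range}B$, with nonconstant ratios. Let $\mathbf c_2=\mathbf c_1+\zeta$, with $\zeta$ having independent standard Laplace coordinates. Take $z_0,\mathbf c_1,\zeta,\epsilon_1,\epsilon_2$ independent with positive densities.

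Proposition 2 gives rigidity for almost every $w$. For completeness, suppose $\mathbb E[\Phi(\mathbf c_2)\mid z_0,z_1=w]=0$. By continuity this holds for every $z_0$. At $z_0=Bv$ it reads

$$\int\Psi(\mathbf c)\,\Gamma(v+\mathbf c)\,d\mathbf c=0.$$

Here $\Psi(\mathbf c)=p_{\mathbf c_1}(\mathbf c)\,\mathbb E\Phi(\mathbf c+\zeta)$, and $\Gamma(\mathbf c)$ is the $\mathcal N(0,\operatorname{diag}\sigma(0)^2)$ density at $w-F(B\mathbf c)$.

Each affine piece of $F\circ B$ is injective, so $\Gamma$ has Gaussian decay. Its Fourier transform is then analytic and nonzero a.e., which gives $\Psi=0$. Applying $\prod_i(1-\partial_i^2)$ to $\mathbb E\Phi(\cdot+\zeta)=0$ gives $\Phi=0$ a.e.

### A2.4 PROOF OF PROPOSITION 3

Excitation is Proposition 1(a) with $\gamma=2$. Completeness holds because no Fourier coefficient of the increment vanishes.

Let $\mu_t,\mu_t'$ be i.i.d. $\mathcal N(0,1/4)$, and let $\psi_0$ be an independent uniform angle. Put $\psi_t=\psi_{t-1}+\mu'_t+\mu'_{t-1}$. The increments of $\psi_t+\mu_t$ are jointly Gaussian, uncorrelated and of variance one. So we may realize $z_{1t}=\psi_t+\mu_t$.

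Put $e_t=\mathrm{Re}\,\eta_{2t}$, and define

$$u_t=e_t/2+\mu_t,\qquad e'_t=e_t/2-\mu_t.$$

These are independent $\mathcal N(0,1/2)$ sequences with sum $e_t$. Let $\eta'_{1t}=e^{i\,\mathrm{Re}(y_{2t})/2}\eta_{1t}$. By rotation invariance, this is standard Gaussian white noise independent of $(\psi,\mu,z_2,\eta_2)$. Substitution gives

$$h(y_t)=\underbrace{\big(e^{i(\psi_t+u_t+\frac12\cos z_{2t})},\ e^{iz_{2t}}+u_t\big)}_{\hat s_t}+\underbrace{\big(\eta'_{1t},\ e'_t+i\,\mathrm{Im}\,\eta_{2t}\big)}_{\hat\eta_t}.$$

The sequence $\hat\eta_t$ is nondegenerate Gaussian white noise independent of $(\hat s_t)$. Taking $\hat g_1=h^{-1}$ gives the equivalent model.

For the last assertion, replace $e^{iz_{2t}}$ by a real Gaussian autoregression with nonzero coefficient, and make $\eta_{2t}$ real. The same calculation applies in $\mathbb C\times\mathbb R$, and the signal is still complete. Both signals now have the complexification of the cylinder $|s_1|=1$ as their algebraic support. Conditions 1 and 3 of Theorem 2 hold, but $h$ is not affine. ∎
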